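# Approximability of Error Bounds for H-matrix and P-matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how closely the Chen–Xiang error constant of a linear complementarity problem of order $n$ can be bounded in polynomial time. For an H-matrix with positive diagonals, $O(n^4)$ operations give an upper bound that exceeds the constant by a factor of at most $2^{O(n\log n)}$, whatever the entries. The exponent is nearly optimal. Even for triangular matrices, the factor $2^{n^{1-\epsilon}}$ is unattainable unless P = NP, and $2^{n/(\log n)^{1+\epsilon}}$ is unattainable under the exponential time hypothesis. For P-matrices, it is NP-hard to tell whether the constant in the maximum norm is at most 2000 or exponential in the input length. Similar gaps hold for the Mathias–Pang constant and for the handicap; the latter answers a question of Ma, Végh and Vladu. For one-parameter polynomial families, the exact order of growth of the constant is computable in polynomial time for H-matrices with positive diagonals, and is NP-hard to compute for P-matrices.

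**Keywords** error bounds · linear complementarity problems · H-matrices · hardness of approximation

**Mathematics Subject Classification** 90C33 · 65G20 · 68Q17

## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a vector $x$ with

$$x\ge 0,\qquad Mx+q\ge 0,\qquad x^T(Mx+q)=0 .$$

We use three classes of matrices.

- A P-matrix has positive principal minors.
- An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse.
- An H-matrix is a matrix whose comparison matrix $\tilde M$ is an M-matrix. Here $\tilde M_{ii}=|M_{ii}|$ and $\tilde M_{ij}=-|M_{ij}|$ for $i\ne j$.

The P-matrices are exactly those for which every $q$ gives a unique solution $x^*$. They include the H-matrices with positive diagonals [4].

Let $r(x)=\min(x,Mx+q)$ be the natural residual. For a P-matrix, Mathias and Pang [17] proved

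$$\|x-x^*\|_\infty\le \frac{1+\|M\|_\infty}{c(M)}\,\|r(x)\|_\infty,\qquad c(M)=\min_{\|x\|_\infty=1}\ \max_i\, x_i(Mx)_i. \tag{1.1}$$

Chen and Xiang [3] observed that $r(x)=(I-D+DM)(x-x^*)$ for some $D=\mathrm{diag}(d)$ with $d\in[0,1]^n$. This gave the sharper bound

$$\|x-x^*\|_p\le\beta_p(M)\|r(x)\|_p,\qquad \beta_p(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_p . \tag{1.2}$$

No smaller constant works for all $q$ (Remark 1), but the maximum has to be estimated. For an H-matrix with positive diagonal part $\Lambda$, they showed

$$\beta_p(M)\le\|\tilde M^{-1}\max(\Lambda,I)\|_p. \tag{1.3}$$

Many later papers give estimates for special classes, for example [9, 14]. The ratio of the two sides of (1.3) is unbounded already for $n=2$. The same is true of every estimate that depends only on the moduli of the entries (Example 4.1). This raises the question of how good an efficiently computable estimate can be.

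Some negative results are known. Recognizing P-matrices is coNP-complete [5]. Zamani and Hladík [21] proved that the analogous constant for absolute value equations is NP-hard to compute exactly in the 1-norm and the maximum norm. There are also hardness results for approximating Lipschitz constants of parametric quadratic programs [15] and of ReLU networks [13]. Closest to our Section 3, Ma, Végh and Vladu [16] proved constant-factor hardness for the handicap of a triangular P-matrix. They asked whether even the logarithm of the handicap is hard to approximate. On the positive side, we know of no earlier polynomial-time estimate that is within a factor $2^{\mathrm{poly}(n)}$ of $\beta_p(M)$ for all H-matrices with positive diagonals.

In this paper we answer the question for both classes. If $M$ is an H-matrix with positive diagonals, we compute in $O(n^4)$ operations a number $\hat\beta(M)$ such that

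$$\beta_p(M)\le\hat\beta(M)\le(32n)^{92n}\beta_p(M),\qquad 1\le p\le\infty. \tag{1.4}$$

If $M$ is triangular with unit diagonal and $\|M\|_\infty\le6$, then for each fixed $\epsilon\in(0,1)$ it is NP-hard to distinguish

$$\beta_\infty(M)\le2000\qquad\text{from}\qquad\beta_\infty(M)\ge2^{n^{1-\epsilon}}. \tag{1.5}$$

Under the exponential time hypothesis, no polynomial-time algorithm improves the factor in (1.4) to $2^{n/(\log n)^{1+\epsilon}}$.

If $M$ is a P-matrix of encoding length $L$, then for each fixed $\lambda$ it is NP-hard to distinguish

$$\beta_\infty(M)\le2000\qquad\text{from}\qquad\beta_\infty(M)\ge\max(2^{L/3},2^{n^\lambda}). \tag{1.6}$$

Cramer's rule gives $1\le\beta_\infty(M)\le2^{O(L)}$. Unless P = NP, this trivial estimate is therefore optimal in the worst case, up to the constant in the exponent.

The main work is the proof of (1.4). We contract nearly singular principal submatrices repeatedly, and show that one best path through the resulting blocks determines the maximum in (1.2), up to the stated factor. Several ingredients have precedents. Aggregation of nearly closed classes goes back to Simon and Ando [20] and to Freidlin and Wentzell [8]. Maximum-weight bases are used for preconditioning in [2]. Our isolation of a heavy path by a diagonal perturbation is in the spirit of Rump's bounds by cycle products [19].

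The factor in (1.4) is far too large for numerical verification. Its value is that it does not depend on the entries, so it yields exact orders of growth (Corollary 2.1). Also, (1.5) concerns the constant that is valid for all $q$. A single problem with an H-matrix with positive diagonals can be solved in polynomial time [18].

**Notations.** Let $N=\{1,\dots,n\}$, let $e$ be the vector of ones, and let $e_i$ be the $i$th unit vector. Put $J_d=I-D+DM$, and write $J_S$ when $d$ is the indicator vector of $S\subseteq N$. The matrix $M^{[S]}$ equals $(M_{SS})^{-1}$ on $S\times S$ and is zero elsewhere.

## 2 A new error bound for H-matrices

We first reduce the maximum in (1.2) to principal submatrices. Vertex properties of this kind are known; compare [21, Proposition 2.3].

**Lemma 2.1** *Let $M$ be a P-matrix. For $d\in[0,1]^n$, the matrix $J_d^{-1}$ is a convex combination of the matrices $J_S^{-1}=I+M^{[S]}(I-M)$, $S\subseteq N$. For diagonal $Z\ge0$, the matrix $(M+Z)^{-1}$ is a convex combination of the matrices $M^{[S]}$.*

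*Proof* Only row $i$ of $J_d$ depends on $d_i$, and column $i$ of $\mathrm{adj}\,J_d$ does not involve that row. Hence $\det J_d$, $\mathrm{adj}\,J_d$ and $(\mathrm{adj}\,J_d)D$ are affine in each $d_i$. Each is therefore the average of its vertex values with weights $\prod_{i\in S}d_i\prod_{i\notin S}(1-d_i)$.

Since $\det J_S=\det M_{SS}>0$, both $J_d^{-1}$ and $J_d^{-1}D$ are convex combinations of their vertex values. It remains to note that $J_d^{-1}D=M^{[S]}$ at the vertex $S$, that $I=J_d+D(I-M)$, and that $(M+Z)^{-1}=J_d^{-1}D$ for $D=(I+Z)^{-1}$. ∎

**Remark 1.** It follows that $\beta_p(M)=\max_S\|J_S^{-1}\|_p$. Given $S$, let $x^*$ be its indicator vector and put $q=e-x^*-Mx^*$. Then $r(x)=J_S(x-x^*)$ near $x^*$. So $\beta_p(M)$ is the least constant for which (1.2) holds for all $q$ and $x$.

Call a matrix *dominant* if it has positive diagonal and is strictly diagonally dominant both by rows and by columns. Dominance is preserved by taking principal submatrices and Schur complements, and by adding a nonnegative diagonal matrix.

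Let $M$ be an H-matrix with positive diagonals, and put $u=\tilde M^{-T}e$ and $v=\tilde M^{-1}e$. Then $B=\mathrm{diag}(u)M\,\mathrm{diag}(v)$ is dominant; this scaling is standard [1]. By Lemma 2.1, for $\xi,\zeta\in R^n$,

$$\max_{d\in[0,1]^n}|\xi^TJ_d^{-1}\zeta|=\max_{S\subseteq N}|\phi+a^TB^{[S]}b|=:\Phi, \tag{2.1}$$

where $\phi=\xi^T\zeta$, $a=\mathrm{diag}(v)\xi$ and $b=\mathrm{diag}(u)(I-M)\zeta$. Our task is to estimate $\Phi$.

Fix $\gamma=1/(32n)$. Through Lemma 2.5, $B$ denotes an arbitrary dominant matrix of order at most $n$, and $\phi,a,b$ are arbitrary. We have

$$z^TBz=\sum_i\ell_iz_i^2+\frac12\sum_{i\ne j}|B_{ij}|\,\bigl(z_i+\mathrm{sgn}(B_{ij})z_j\bigr)^2, \tag{2.2}$$

where $\ell_i=B_{ii}-\frac12\sum_{j\ne i}(|B_{ij}|+|B_{ji}|)>0$. A *sign vector on* a nonempty set $C$ has entries $\pm1$ on $C$ and zero elsewhere. For such a vector $s$, dominance gives

$$s^TBs>\max\Bigl(\sum_{i\in C,\,j\notin C}|B_{ij}|,\ \sum_{i\in C,\,j\notin C}|B_{ji}|\Bigr). \tag{2.3}$$

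A *path* $P=(i_1,\dots,i_m)$ is a sequence of distinct indices. Put

$$\pi_B(P)=\frac{|B_{i_1i_2}|\cdots|B_{i_{m-1}i_m}|}{B_{i_1i_1}\cdots B_{i_mi_m}},\qquad \Omega(B,a,b)=\max_P|a_{i_1}|\,\pi_B(P)\,|b_{i_m}| .$$

Each term of the cofactor $(\mathrm{adj}\,B)_{ij}$ is a product of the entries along a path from $i$ to $j$ and of one entry from each row off that path. Thus, if $B$ has order $k$,

$$|(\mathrm{adj}\,B)_{ij}|\le(k-1)!\,\max_{P:\,i\to j}\pi_B(P)\prod_lB_{ll}. \tag{2.4}$$

The *graph at level $t$* joins $i\neq j$ when $\max(|B_{ij}|,|B_{ji}|)\ge t$. For $|C|\ge2$, let $t(C)$ be the largest level at which $C$ induces a connected graph. We call $C$ *tight* if some sign vector $s$ on $C$ satisfies

$$s^TBs\le\gamma\,t(C).$$

A tight set is *minimal* if it has no tight proper subset. Both notions depend only on $B_{CC}$. A tight set $C$ has the following properties, with $t=t(C)$.

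- By (2.3), $C$ is a component of the graph at level $t$. Hence two tight sets that meet are nested.
- By (2.2), $s_iB_{ij}s_j<0$ for every off-diagonal entry of $B_{CC}$ of modulus at least $t$. Hence a spanning tree determines $s$ up to sign.
- By dominance, $B_{ii}>t>s^TBs$ for $i\in C$.

The next two lemmas show that paths suffice when there is no tight set. We use the Ostrowski–Taussky inequality [11]: a real matrix with positive definite symmetric part $H$ has determinant at least $\det H$.

**Lemma 2.2** *Suppose that $B$ has order $k$ and no tight set, and let $H=(B+B^T)/2$. Then*

$$\det H\ge\gamma^{4k}\prod_iB_{ii},\qquad|a^TB^{-1}b|\le\gamma^{-5k}\,\Omega(B,a,b).$$

*Proof* Formula (2.2) is a sum of at most $k^2$ squares of integer linear forms with positive weights. Choose a basis of these forms greedily by decreasing weight, and let $\tau_1,\dots,\tau_k$ be its weights. The determinant of the basis is a nonzero integer, so $\det H\ge\prod_j\tau_j$.

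Let $V_\tau$ be the common kernel of the forms of weight at least $\tau$. The greedy choice gives $\dim V_\tau=\#\{j:\tau_j<\tau\}$. On each component of the graph at level $2\tau$, the equations defining $V_\tau$ have either only the zero solution or the multiples of one sign vector. In the second case we call the component *free at $\tau$*. Thus $\dim V_\tau$ is the number of free components.

Let $\mu_i$ be the largest weight of a form involving $z_i$. Then $\mu_i\ge B_{ii}/(2k)$, and $\{i\}$ is free at $\tau$ exactly when $\tau>\mu_i$. Therefore

$$\log\frac{\prod_i\mu_i}{\prod_j\tau_j}=\int_0^\infty\#\{C:\ |C|\ge2,\ C\text{ is free at }\tau\}\,\frac{d\tau}{\tau}.$$

Components at different levels are nested or disjoint, so at most $k-1$ sets contribute. Suppose that $C$ is free at $\tau$ and at $\tau'\ge\tau$. Its sign vector at $\tau$ satisfies $s^TBs\le4k^2\tau$, while $t(C)\ge2\tau'$. As $C$ is not tight, $\tau'/\tau<2k^2/\gamma$. The integral is thus at most $k\log(2k^2/\gamma)$, and

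$$\det H\ge\Bigl(\frac{\gamma}{4k^3}\Bigr)^k\prod_iB_{ii}\ge\gamma^{4k}\prod_iB_{ii}.$$

The second claim follows from $\det B\ge\det H$, from (2.4), and from $k^2(k-1)!\le\gamma^{-k}$. ∎

**Lemma 2.3** *Let $B$ have order $k$, and let $Z=(\gamma^{-2}-1)\,\mathrm{diag}(B_{11},\dots,B_{kk})$. There is an index set $U$ such that*

$$|\phi+a^T(B+Z)^{[U]}b|\ge\gamma^{5k}\,\Omega(B,a,b).$$

*Proof* We may assume $\Omega(B,a,b)>0$. Put $\theta=\gamma^2$. For a walk $W=(i_1,\dots,i_m)$ with consecutive indices distinct, let $\mathrm{val}(W)=|a_{i_1}|\pi_B(W)|b_{i_m}|$ and $|W|=m$. Give the empty walk the value $|\phi|$. The Neumann series gives

$$\phi+a^T(B+Z)^{[U]}b=\sum_{W\text{ in }U}\pm\,\theta^{|W|}\,\mathrm{val}(W). \tag{2.5}$$

Choose a path $P$, possibly empty, that maximizes $\theta^{2|P|}\mathrm{val}(P)$. Let $U$ be its index set, numbered $1,\dots,m$ along $P$. Let all walks start at an extra point $0$ and end at an extra point $m+1$. For distinct $i,j\in U$ define step weights

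$$c_{ij}=\theta|B_{ij}|/B_{jj},\quad c_{0j}=\theta|a_j|/B_{jj},\quad c_{i,m+1}=|b_i|,\quad c_{0,m+1}=|\phi|.$$

Put $h_0=1$, $h_j=c_{01}c_{12}\cdots c_{j-1,j}$ and $\bar c_{ij}=h_ic_{ij}/h_j$. The modulus of a term of (2.5) is $h_{m+1}$ times the product of $\bar c$ over its steps.

We have $\bar c_{i,i+1}=1$. Every other step has $\bar c_{ij}\le\theta$. Indeed, if it jumps forward over $l\ge1$ indices, maximality of $P$ gives $\bar c_{ij}\le\theta^{-l}\theta^{2l}$. If it goes backward, $\bar c_{ij}$ is a product of weights around a cycle in $U$, each at most $\theta$.

A walk is determined by the ordered list of these other steps. So the terms of (2.5) other than that of $P$ have total modulus at most

$$h_{m+1}\sum_{l\ge1}\bigl(\theta(k+2)^2\bigr)^l\le h_{m+1}/2 .$$

Finally, $h_{m+1}=\theta^m\mathrm{val}(P)\ge\theta^{2m}\mathrm{val}(P)\ge\gamma^{4k}\Omega(B,a,b)$. ∎

We now study a minimal tight set $C$. After a similarity by a diagonal sign matrix, its sign vector equals $e$ on $C$. We assume this in the next two lemmas. Put $k=|C|$, $t=t(C)$ and $w=e^TB_{CC}e\le\gamma t$. Let $R$ be the complement of $C$, possibly empty, and put

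$$B'=B_{CC}-B_{CR}B_{RR}^{-1}B_{RC},\qquad w'=e^TB'e .$$

**Lemma 2.4** *For a minimal tight set $C$, the following hold.*

(i) *$|(B'^{-1})_{ij}-1/w'|\le8k/t$ for all $i,j\in C$.*

(ii) *For all $i,j,l\in C$, some path $P$ from $i$ to $j$ in $C$ has $\pi_{B'}(P)\ge\gamma^{5k}/B_{ll}$.*

(iii) *$B_{ll}\le\gamma^{-5k}t$ for some $l\in C$.*

*Proof* Row dominance gives $\|B_{RR}^{-1}B_{RC}\|_\infty\le1$. By (2.3), the moduli of the entries of $B_{CC}-B'$ therefore sum to at most $w$. In particular,

$$w'\le2\gamma t,\qquad B_{ii}/2\le B'_{ii}\le2B_{ii}\quad(i\in C). \tag{2.6}$$

Let $z\in R^C$ satisfy $\min_iz_i\le0\le\max_iz_i$. Apply (2.2) and the Cauchy–Schwarz inequality along a path at level $t$ from a smallest to a largest entry of $z$. This gives $z^TB_{CC}z\ge\frac t{2k}\|z\|_\infty^2$. Since $|z^T(B_{CC}-B')z|\le w\|z\|_\infty^2$, we obtain

$$z^TB'z\ge\tfrac12\,z^TB_{CC}z\ge\frac t{4k}\|z\|_\infty^2. \tag{2.7}$$

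(i) Take $z=B'^{-1}e_j-e/w'$, so that $B'z=e_j-B'e/w'$. The vectors $B'e$ and $B'^Te$ are positive. Hence $\|B'z\|_1\le2$, and $e^TB'z=0$ implies $\min_iz_i\le0\le\max_iz_i$. Now (2.7) gives $\frac t{4k}\|z\|_\infty^2\le2\|z\|_\infty$.

(ii) By (i) and (2.6), all entries of $B'^{-1}$ lie between $1/(2w')$ and $3/(2w')$. Hence $(\mathrm{adj}\,B')_{ij}\ge\frac13(\mathrm{adj}\,B')_{ll}$.

Inequality (2.7) applies to every $z$ with $z_l=0$, and $C\setminus\{l\}$ contains no tight set. The Ostrowski–Taussky inequality and Lemma 2.2 give

$$(\mathrm{adj}\,B')_{ll}\ge2^{-(k-1)}\gamma^{4k}\prod_{m\in C\setminus\{l\}}B_{mm}.$$

Now apply (2.4) to $B'$, and use (2.6) and $3\cdot2^{2k-1}(k-1)!\le\gamma^{-k}$.

(iii) By maximality of $t$, the set $C$ splits into nonempty parts $C_1,C_2$ such that all entries between them have modulus at most $t$. The row sums of $B_{CC}$ are positive with total $w$. Hence

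$$e^TB_{C_1C_1}e\le w+k^2t/4\le k^2t .$$

Scale the symmetric part of $B_{C_1C_1}$ symmetrically to unit diagonal. Its eigenvalues are at most 2, and their product is at least $\gamma^{4k}$ by Lemma 2.2. So the least eigenvalue is at least $2^{-k}\gamma^{4k}$. It follows that

$$\sum_{l\in C_1}B_{ll}\le2^k\gamma^{-4k}k^2t\le\gamma^{-5k}t .$$

This proves (iii). ∎

Let $Q$ be the matrix whose columns are the sign vector on $C$ and the vectors $e_i$, $i\in R$. To *contract* $C$ is to replace $B,a,b$ by $Q^TBQ,\,Q^Ta,\,Q^Tb$. The next lemma says that any large effect of a contraction is also visible after deleting some indices of $C$ and increasing the diagonal at the others.

**Lemma 2.5** *Let $C$ be a minimal tight set of size $k$. Let $f=\phi+a^TB^{-1}b$, and let $f_1$ be the same expression after contracting $C$. There are $U\subseteq C$ and a diagonal matrix $Z$ supported on $U$, with $Z_{ii}\ge B_{ii}$ for $i\in U$, such that*

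$$|f-f_1|\le\gamma^{-16k}|f_2|,\qquad f_2=\phi+a^T(B+Z)^{[U\cup R]}b .$$

*Proof* Block elimination of $R$ produces $\phi',a',b'$, independent of $U$ and $Z$, such that

$$f=\phi'+a'^TB'^{-1}b',\quad f_1=\phi'+\frac{(e^Ta')(e^Tb')}{w'},\quad f_2=\phi'+a'^T(B'+Z)^{[U]}b'.$$

By the three parts of Lemma 2.4,

$$|f-f_1|\le\frac{8k^3}{t}\|a'\|_\infty\|b'\|_\infty\le8k^3\gamma^{-10k}\,\Omega(B',a',b').$$

Apply Lemma 2.3 to $B',\phi',a',b'$, and use $8k^3\le\gamma^{-k}$. By (2.6), the resulting diagonal entries $(\gamma^{-2}-1)B'_{ii}$ are at least $B_{ii}$. ∎

We return to the data in (2.1) and describe the algorithm. It builds a family of subsets of $N$, called *blocks*. Each block $E$ carries a sign vector $s_E$ on $E$ and a weight $w_E=s_E^TBs_E$. For a family $T$ of pairwise disjoint blocks, put

$$B_T=(s_E^TBs_F)_{E,F\in T},\qquad a_T=(s_E^Ta)_{E\in T},\qquad b_T=(s_E^Tb)_{E\in T}.$$

By (2.3), $B_T$ is dominant.

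**Algorithm.**

*Step 1.* Let $T$ consist of the singleton blocks $\{i\}$, with sign vectors $e_i$. While $B_T$ has a tight set, choose a minimal one and contract it. The union of its members becomes a new block, which replaces them in $T$. They are called its *children*, and its sign vector is the corresponding signed sum of theirs.

*Step 2.* For any two blocks that occurred in Step 1, put $\omega(E,F)=|s_E^TBs_F|$ if they are disjoint, and $\omega(E,F)=\min(w_E,w_F)$ otherwise. Compute

$$\hat\Omega=\max_{E_1,\dots,E_m}\ |a^Ts_{E_1}|\,\frac{\omega(E_1,E_2)\cdots\omega(E_{m-1},E_m)}{w_{E_1}\cdots w_{E_m}}\,|b^Ts_{E_m}| \tag{2.8}$$

over all sequences of blocks.

*Step 3.* Return $\hat\Phi=\gamma^{-39n}(|\phi|+\hat\Omega)$.

Any two blocks are nested or disjoint, and there are fewer than $2n$ of them. A block has smaller weight than each of its children. Since $\omega(E,F)\le\min(w_E,w_F)$, erasing a closed loop from a sequence does not decrease its value. So the maximum in (2.8) is attained without repetitions.

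Let $\Omega^*$ be the maximum in (2.8) over sequences of pairwise disjoint blocks. Equivalently, $\Omega^*=\max_T\Omega(B_T,a_T,b_T)$ over disjoint families $T$.

**Lemma 2.6** *We have $\gamma^{39n}\Omega^*\le\Phi\le\gamma^{-39n}(|\phi|+\Omega^*)$.*

*Proof* For a disjoint family $T$ and a diagonal matrix $Z\ge0$, put

$$f(T,Z)=\phi+a_T^T(B_T+Z)^{-1}b_T .$$

If $T$ contains all children of a block and $Z$ vanishes on them, they form a minimal tight set of $B_T+Z$. Contracting this set replaces them by their parent.

*Lower bound.* Let $\sigma(T)<2n$ be the number of blocks properly contained in members of $T$. We show by induction on $\sigma(T)$ that

$$|f(T,Z)|\le\gamma^{-17\sigma(T)}\Phi .$$

By Lemma 2.1, $f(T,Z)$ is a convex combination of values $f(T',0)$ with $T'\subseteq T$. So it suffices to treat $Z=0$. If $T$ consists of singletons, the claim follows from the definition of $\Phi$.

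Otherwise, replace one nonsingleton member of $T$ by its $k$ children, which lowers $\sigma$ by $k$. Apply Lemma 2.5 to the new family. Then $f_1=f(T,0)$, and the induction hypothesis covers $f$ and $f_2$. Hence

$$|f(T,0)|\le(1+\gamma^{-16k})\gamma^{-17(\sigma(T)-k)}\Phi\le\gamma^{-17\sigma(T)}\Phi .$$

Lemma 2.3 applied to each $B_T$ now gives $\gamma^{5n}\Omega^*\le\gamma^{-34n}\Phi$.

*Upper bound.* Start with a family $T$ of singletons and $Z=0$ such that $|f(T,Z)|=\Phi$. We maintain that each $E\in T$ has either $Z_{EE}=0$ or $Z_{EE}\ge w_E$. In the second case we call $E$ *damped*.

While $T$ contains all $k$ children of some block $C$, none of them damped, apply Lemma 2.5 to $B_T+Z$. It gives $|f|\le\gamma^{-17k}\max(|f_1|,|f_2|)$. Pass to the pair $(T,Z)$ that attains this maximum. The children of $C$ are then either replaced by $C$, or each is deleted or damped. They cannot be formed again, so each block is treated at most once. The final pair therefore satisfies

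$$\Phi\le\gamma^{-34n}|f(T,Z)| .$$

We claim that the final matrix $B_T+Z$ has no tight set. Suppose that $X\subseteq T$ is tight. A damped member $E$ would contribute $Z_{EE}\ge w_E>t(X)$ to the quadratic form. So no member of $X$ is damped, and $X$ is tight in $B_T$. Some member of $X$ has a parent, since otherwise Step 1 would not have stopped.

Choose $C$ minimal by inclusion among the parents of members of $X$, and let $Y$ be its set of children. By this choice, no member of $X$ lies properly inside a member of $Y$. No member of $X$ properly contains one either, since it would then contain $C$ and hence another member of $X$. Thus $X\cup Y$ is a disjoint family.

In $B_{X\cup Y}$, the tight sets $X$ and $Y$ meet, so they are nested. As $Y$ is minimal, $Y\subseteq X$. This contradicts the stopping rule and proves the claim.

Damping can only decrease path weights. So Lemma 2.2 gives $|f(T,Z)|\le|\phi|+\gamma^{-5n}\Omega^*$. ∎

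It remains to show that little is lost by allowing overlapping blocks in (2.8).

**Lemma 2.7** *We have $\Omega^*\le\hat\Omega\le\gamma^{-12n}\Omega^*$.*

*Proof* The first inequality is clear. For the second, take an optimal sequence without repetitions. Treat the nonsingleton blocks in reverse order of creation. We maintain that no treated block occurs in the sequence together with a proper subblock.

Suppose that the block $C$ being treated has $k$ children and occurs together with a proper subblock $E$. By symmetry under transposition, we may assume that $E$ precedes $C$. Let $F$ be the successor of $C$. If $C$ is last, regard $F$ as an end point with $\omega(G,F)=|b^Ts_G|$ for every block $G$. By the invariant, $F$ does not contain $C$.

There is a child $C''$ of $C$ with $\omega(C'',F)\ge\omega(C,F)/k$. If $F$ is disjoint from $C$ or is the end point, this follows from the triangle inequality. If $F\subset C$, take the child containing $F$.

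Let $C'$ be the child containing $E$. Lemma 2.4(ii), with $R$ empty, gives a path of children from $C'$ to $C''$ of weight at least $\gamma^{5k}/w_{C'}$. Replace everything strictly between $E$ and $F$ by this path.

The old segment, including its two end links, contributed at most $\omega(C,F)$, because every ratio $\omega(G,G')/w_{G'}$ is at most one. Since $\omega(E,C')=w_{C'}$, the new segment contributes at least

$$w_{C'}\cdot\frac{\gamma^{5k}}{w_{C'}}\cdot\frac{\omega(C,F)}{k}\ge\gamma^{6k}\omega(C,F).$$

Now erase any loops. The block $C$ is gone. The inserted blocks are untreated, and no block properly containing one of them occurs in the sequence. So the invariant is preserved.

At the end, the blocks in the sequence are pairwise disjoint. The numbers $k$ sum to less than $2n$, which proves the lemma. ∎

**Theorem 2.1** *Let $M$ be an H-matrix with positive diagonals. For $\xi,\zeta\in R^n$, the algorithm returns $\hat\Phi$ with*

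$$\max_{d\in[0,1]^n}|\xi^TJ_d^{-1}\zeta|\le\hat\Phi\le(32n)^{91n}\max_{d\in[0,1]^n}|\xi^TJ_d^{-1}\zeta| . \tag{2.9}$$

*Let $\hat\Phi_{ij}$ be its output for $\xi=e_i$ and $\zeta=e_j$. Then $\hat\beta(M)=n\max_{i,j}\hat\Phi_{ij}$ satisfies (1.4). It is computed with $O(n^4)$ arithmetic operations and comparisons, and in polynomial time for rational $M$.*

*Proof* We have $|\phi|\le\Phi$, by taking $S$ empty in (2.1). Lemmas 2.6 and 2.7 give

$$\Phi\le\hat\Phi\le\gamma^{-39n}(1+\gamma^{-51n})\Phi\le\gamma^{-91n}\Phi .$$

Then (1.4) follows from $\max_{i,j}|X_{ij}|\le\|X\|_p\le n\max_{i,j}|X_{ij}|$.

The scaling takes two linear solves. In each of the fewer than $n$ rounds of Step 1, the candidates for tight sets are the fewer than $n$ nonsingleton components of the level graphs. Each is tested in $O(n^2)$ operations, using a maximum spanning tree to find $t(C)$ and the sign vector.

Step 2 is a maximum-product path problem with arc weights $\omega(E,F)/w_F\le1$. One all-pairs computation and two matrix products in the $(\max,\times)$ algebra give all $\hat\Phi_{ij}$ in $O(n^3)$ operations.

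After scaling, every number used is a signed sum of scaled data, or a product or quotient of $O(n)$ such sums. Hence all encoding lengths are polynomial. ∎

Taking $\xi=e_i$ and $\zeta=r(x)$ in (2.9) gives the componentwise error bound $|x_i-x_i^*|\le\hat\Phi$. The theorem also has an exact consequence for singularly perturbed problems.

**Corollary 2.1** *Let the entries of $M(\eta)$ be rational polynomials in $\eta$, given by their full lists of coefficients. Suppose that $M(\eta)$ is an H-matrix with positive diagonals for all small $\eta>0$. Then $\beta_p(M(\eta))=\Theta(\eta^{-k})$ as $\eta\downarrow0$, for an integer $k\ge0$ that can be computed in polynomial time.*

*Proof* Run the algorithm in the field of rational functions of $\eta$, ordered by their signs for small $\eta>0$. The vectors $u,v$ are obtained by Cramer's rule and interpolation, and have the common denominator $\det\tilde M(\eta)$. Degrees and coefficient lengths stay polynomial, as in the last proof.

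There are finitely many comparisons, so this run agrees with the run on $M(\eta)$ for every sufficiently small $\eta>0$. Its output is a rational function. By (1.4), this function has the same order at zero as $\beta_p(M(\eta))\ge1$. ∎

## 3 Limits of computable error bounds

In this section, a formula is a conjunction of clauses, each on three distinct variables. Call it *$\delta$-unsatisfiable* if every assignment violates at least a fraction $\delta$ of its clauses. We use two known results.

(a) It is NP-hard to distinguish satisfiable formulas from $\frac1{10}$-unsatisfiable ones [10].

(b) There are a rational $\delta\in(0,\frac1{10}]$ and a polynomial-time map that takes a formula with $m$ clauses to one with at most $m(\log m)^{O(1)}$ clauses. It takes satisfiable formulas to satisfiable ones and all others to $\delta$-unsatisfiable ones [6].

By [12], the exponential time hypothesis (ETH) implies that satisfiability of formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. We may always assume that the formulas are large.

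Our matrices have the form $M=I-A$. The system $J_dz=b$ then reads

$$z_i=d_i(Az)_i+b_i .$$

By Remark 1, only $d\in\{0,1\}^n$ needs to be considered.

Take a formula with $\nu$ variables and $\mu$ clauses, and a number $\rho\in[1,1.01]$. We define a *stage* with $K=\nu+7\mu+1$ indices, whose input $y$ is a coordinate of $z$ outside the stage. It has an index $j$ for each variable. It has an index $(C,\alpha)$ for each clause $C$ and each of the seven assignments $\alpha$ to its variables that satisfy it. Finally it has an output index $o$. The rows of $A$ are

$$
\begin{aligned}
(Az)_j&=y,\\
(Az)_{C,\alpha}&=\sum_{j\in C:\,\alpha_j=1}z_j+\sum_{j\in C:\,\alpha_j=0}(y-z_j)-2y,\\
(Az)_o&=\frac\rho6\Bigl(5y+\frac1\mu\sum_{C,\alpha}z_{C,\alpha}\Bigr).
\end{aligned}
$$

Each row has absolute sum at most 5.

**Lemma 3.1** *For a 0–1 vector $d$ and $\|b\|_\infty\le1$, the equations of a stage give*

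$$|z_o-g(d)y|\le6,\qquad|z_j|\le|y|+1,\qquad|z_{C,\alpha}|\le2|y|+4,$$

*where $g(d)y$ is the output for $b=0$. Always $0\le g(d)\le\rho$. If the formula is satisfiable, then $g(d)=\rho$ for some $d$. If it is $\delta$-unsatisfiable, then $g(d)\le\rho(1-\delta/6)$ for all $d$.*

*Proof* First let $b=0$. Then $z_j=d_jy$ and $z_{C,\alpha}=d_{C,\alpha}(1-\Delta)y$, where $\Delta$ is the Hamming distance between $\alpha$ and the assignment $(d_j)_{j\in C}$.

For one clause, $\sum_\alpha d_{C,\alpha}(1-\Delta)$ is at least $-5$. Its maximum over the $d_{C,\alpha}$ is 1 if the assignment satisfies $C$, and 0 otherwise. This proves the claims about $g$.

Next let $y=0$. Then $|z_j|\le1$, $|z_{C,\alpha}|\le4$ and $|z_o|\le28\rho/6+1\le6$. The estimates follow by adding the two responses. ∎

We say that an algorithm *bounds $\beta_p$ within a factor $\alpha$* on a class if, for every rational $M$ in the class, it returns a number in $[\beta_p(M),\alpha\beta_p(M)]$.

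**Theorem 3.1** *Fix $\epsilon\in(0,1)$ and $1\le p\le\infty$. Consider lower triangular matrices with unit diagonal and $\|M\|_\infty\le6$.*

(i) *It is NP-hard to distinguish the two cases in (1.5). Unless P = NP, no polynomial-time algorithm bounds $\beta_p$ within a factor $2^{n^{1-\epsilon}}$ on this class.*

(ii) *Under ETH, no polynomial-time algorithm bounds $\beta_p$ within a factor $2^{n/(\log n)^{1+\epsilon}}$ on this class.*

*Proof* Let $\rho=1+\delta/10$. Take an index $o_0$ whose row of $A$ is zero, followed by $h$ stages with outputs $o_1,\dots,o_h$. Stage $i$ has input $z_{o_{i-1}}$. The matrix $M$ belongs to the class and has order $n=1+hK$.

If the formula is satisfiable, take $b=e_{o_0}$ and make $g=\rho$ in every stage. Then $z_{o_h}=\rho^h$, so

$$\beta_p(M)\ge\rho^h .$$

If it is $\delta$-unsatisfiable, then $g\le(1+\delta/10)(1-\delta/6)\le1-\delta/15$. For $\|b\|_\infty\le1$, Lemma 3.1 and induction give $|z_{o_i}|\le90/\delta$ for all $i$. Therefore

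$$\beta_\infty(M)\le200/\delta,\qquad\beta_p(M)\le200n/\delta .$$

For (i), use (a) with $h=K^{\lceil2/\epsilon\rceil}$. The reduction is polynomial, and $1.01^h>2000n\,2^{n^{1-\epsilon}}$ for large $K$.

For (ii), apply (b) to a formula with $m$ clauses and take $h=2^{\lceil m/\log m\rceil}$. Then $\log n=\Theta(m/\log m)$, so $K\le(\log n)^{1+\epsilon/2}$ for large $m$. Hence

$$\rho^h>\frac{200n}{\delta}\,2^{n/(\log n)^{1+\epsilon}} .$$

An algorithm as in (ii) would decide satisfiability in time $n^{O(1)}=2^{o(m)}$. ∎

These triangular matrices are H-matrices with positive diagonals. So, under ETH, the exponent in (1.4) is optimal up to a factor $(\log n)^{2+\epsilon}$.

**Remark 2.** Multiply row $i$ of the matrix above by $100^{n-i}$. The result is positive definite and strictly diagonally dominant by columns. This scales the columns of $J_S^{-1}$ indexed by $S$ by factors at most one and leaves the others unchanged. Since we may take $o_0\notin S$ in the satisfiable case, both conclusions of Theorem 3.1 hold for these two classes as well.

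Strict dominance by rows, with positive diagonal, is different. In that case the maximum principle applied to $J_S^{-1}b-M^{-1}b$ gives

$$\max(1,\|M^{-1}\|_\infty)\le\beta_\infty(M)\le1+2\|M^{-1}\|_\infty .$$

For P-matrices we feed the output of a single stage back to its input.

**Theorem 3.2** *Fix a positive integer $\lambda$ and $1\le p\le\infty$. Consider P-matrices with unit diagonal and $\|M\|_\infty\le6$.*

(i) *It is NP-hard to distinguish the two cases in (1.6). Unless P = NP, no polynomial-time algorithm bounds $\beta_p$ within a factor $2^{L/4}$, or within a factor $2^{n^\lambda}$, on this class.*

(ii) *Given an affine family $M(\eta)$, $0<\eta<1$, in this class, it is NP-hard to decide whether $\beta_p(M(\eta))$ is unbounded as $\eta\downarrow0$.*

*Proof* Use (a). Take one stage with $\rho=1$, input $z_{o_0}$ and output $o_1$. Add an index $o_2$, which is needed only in Corollary 3.1, and put

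$$(Az)_{o_0}=(1-\eta)z_{o_1},\qquad(Az)_{o_2}=z_{o_0}.$$

Deleting $o_0$ leaves a unit triangular matrix. Taking the Schur complement at $o_0$, we get for every 0–1 vector $d$

$$\det J_d=1-(1-\eta)d_{o_0}g(d)\ge\eta .$$

These determinants are the principal minors of $M$. So $M$ is a P-matrix for every formula.

If the formula is satisfiable, take $g(d)=1$ and $d_{o_0}=1$. Then $(J_d^{-1})_{o_0o_0}=1/\eta$, so $\beta_p(M)\ge1/\eta$.

If it is $\frac1{10}$-unsatisfiable and $\|b\|_\infty\le1$, Lemma 3.1 gives $|z_{o_0}|\le\frac{59}{60}|z_{o_0}|+7$. Hence $|z_{o_0}|\le420$, and so $\beta_\infty(M)\le2000$ and $\beta_p(M)\le2000n$. This proves (ii).

For (i), take $\eta=2^{-l}$ with $l=n^{\lambda+3}$. Only one entry depends on $\eta$, so $L\le2l+O(n^2\log n)$. For large $n$ we get

$$1/\eta>2000n\,\max(2^{L/3},2^{n^\lambda}), \tag{3.1}$$

which proves (i). ∎

The same matrices give hardness for two other constants. The *handicap* $\hat\kappa(M)$ governs the running time of interior point methods [7, 16]. It is the least $\kappa\ge0$ such that

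$$x^TMx+4\kappa\sum_{i:\,x_i(Mx)_i>0}x_i(Mx)_i\ge0\qquad\text{for all }x .$$

**Corollary 3.1** *Fix a positive integer $\lambda$ and $\epsilon\in(0,1)$. For P-matrices with unit diagonal and $\|M\|_\infty\le6$, it is NP-hard to distinguish the case*

$$c(M)\ge2000^{-2}\quad\text{and}\quad\hat\kappa(M)\le6\cdot10^6\,n$$

*from the case in which both $1/c(M)$ and $\hat\kappa(M)$ are at least $\max(2^{L/3},2^{n^\lambda})$. In particular, it is NP-hard to approximate $\log(2+\hat\kappa(M))$ within any fixed power of $n$, or within $L^{1-\epsilon}$.*

*Proof* We first show that every P-matrix satisfies $c(M)\ge\beta_\infty(M)^{-2}$. Let $x$ attain the minimum in (1.1). For each $i$, either $x_i$ and $(Mx)_i$ have opposite signs, or one of them has modulus at most $\sqrt{c(M)}$. So there is $d\in[0,1]^n$ with $\|J_dx\|_\infty\le\sqrt{c(M)}$. This gives $1\le\beta_\infty(M)\sqrt{c(M)}$.

The definition of the handicap also gives $\hat\kappa(M)\le n\|M\|_\infty/(4c(M))$. These two inequalities cover the unsatisfiable case of Theorem 3.2.

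In the satisfiable case, take $g(d)=1$, $d_{o_0}=1$ and $d_{o_2}=0$, and put $x=J_d^{-1}(\eta e_{o_0}+\frac12e_{o_2})$. Then $x_{o_0}=1$. The products $x_i(Mx)_i$ equal $\eta$ at $o_0$, equal $-\frac14$ at $o_2$, and vanish elsewhere. Hence $c(M)\le\eta$ and $\hat\kappa(M)\ge1/(32\eta)$. Now use (3.1). ∎

Since $\hat\kappa(M)\le2^{O(L)}$ by [7], the logarithm can always be approximated within $O(L)$. The corollary thus answers the question in [16] in a nearly optimal form.

## 4 Examples

We give two examples that can be checked by hand.

**Example 4.1** For $0<t<1$, let

$$M=\begin{pmatrix}1&t\\-t&1\end{pmatrix}.$$

Checking the four sets $S$ gives $\beta_\infty(M)=1+t$, while the right-hand side of (1.3) is $1/(1-t)$. The matrix $\tilde M$ has the same moduli as $M$ and satisfies $\beta_\infty(\tilde M)=1/(1-t)$. So no estimate based on moduli alone can do better.

The algorithm takes the signs into account. Every $s\in\{\pm1\}^2$ has $s^TMs=2$, so there is no tight set, and $\hat\beta(M)$ stays bounded as $t\uparrow1$.

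**Example 4.2** Let $e=(1,1)^T$, $g=(1,-1)^T$, $0<\eta<1$, and

$$G=\begin{pmatrix}1&\eta-1\\\eta-1&1\end{pmatrix},\qquad M=\begin{pmatrix}G&ee^T&0&e\\0&G&gg^T&0\\0&0&G&0\\0&e^T&0&1\end{pmatrix}.$$

After a symmetric permutation, $M$ is block triangular, and it is an H-matrix of order 7. We have $G^{-1}e=e/\eta$ and $G^{-1}g=g/(2-\eta)$. Each of the pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ can contribute a factor $1/\eta$ to $J_S^{-1}$, but only when it lies inside $S$.

In $\tilde M^{-1}$ the three factors multiply. In $J_S^{-1}$ they never all do, because $e^TG^{-1}g=0$. The first two factors multiply for $S=\{1,\dots,6\}$. For $S=N$, their coupling is cancelled by the route through index 7. As $\eta\downarrow0$, we therefore have

$$\|M^{-1}\|_\infty=\Theta(\eta^{-1}),\qquad\beta_\infty(M)=\Theta(\eta^{-2}),\qquad\|\tilde M^{-1}\|_\infty=\Theta(\eta^{-3}).$$

Neither the inverse nor the bound (1.3) has the correct order. For small $\eta$, the algorithm contracts the three pairs, and the link from the second to the third vanishes. By Corollary 2.1, it returns the exponent 2.

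## References

1. Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A.: Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. arXiv:1810.02348 (2018)
2. Boman, E.G., Chen, D., Hendrickson, B., Toledo, S.: Maximum-weight-basis preconditioners. Numer. Linear Algebra Appl. 11, 695–721 (2004)
3. Chen, X., Xiang, S.: Computation of error bounds for P-matrix linear complementarity problems. Math. Program. 106, 513–525 (2006)
4. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
5. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. 64, 173–178 (1994)
6. Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3), Article 12 (2007)
7. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
8. Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems. Springer, New York (1984)
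9. García-Esnaola, M., Peña, J.M.: Error bounds for linear complementarity problems for B-matrices. Appl. Math. Lett. 22, 1071–1075 (2009)
10. Håstad, J.: Some optimal inapproximability results. J. ACM 48, 798–859 (2001)
11. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press, Cambridge (2013)
12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. System Sci. 63, 512–530 (2001)
13. Jordan, M., Dimakis, A.G.: Exactly computing the local Lipschitz constant of ReLU networks. In: Advances in Neural Information Processing Systems 33 (2020)
14. Li, C., Dai, P., Li, Y.: New error bounds for linear complementarity problems of Nekrasov matrices and B-Nekrasov matrices. arXiv:1606.06838 (2016)
15. Li, X., Liu, K., You, K.: APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862 (2026)
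16. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
17. Mathias, R., Pang, J.-S.: Error bounds for the linear complementarity problem with a P-matrix. Linear Algebra Appl. 132, 123–136 (1990)
18. Pang, J.-S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Study 25, 13–27 (1985)
19. Rump, S.M.: Theorems of Perron–Frobenius type for matrices without sign restrictions. Linear Algebra Appl. 266, 1–42 (1997)
20. Simon, H.A., Ando, A.: Aggregation of variables in dynamic systems. Econometrica 29, 111–138 (1961)
21. Zamani, M., Hladík, M.: Error bounds and a condition number for the absolute value equations. arXiv:1912.12904 (2020)
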